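# Unbiased estimators for the Generalized Pareto tail with many linear scale covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail parameter $\xi$ is estimated from $n$ independent Generalized Pareto excesses whose scales follow a linear model with $p$ unknown coefficients. An estimator that is unbiased for every real $\xi$ and all coefficient values is shown to exist if and only if $p<n$. For $n-p\ge2$, one is obtained in closed form from weighted least squares. If $\xi$ is bounded, the scales lie within a bounded factor of given working values, and $n-p$ is large enough, its variance is at most $C/(n-p)$, with the same $C$ for every design matrix. No unbiased estimator has variance below $1/(n-p)$ at $\xi=0$. Under the same restriction on the scales, unbiased estimators can reach the asymptotic efficiency of an identically distributed sample, at every $\xi$, if and only if $p/n\to0$. Given suitable thresholds, the upper bound extends, with the usual bias term, to location-scale regression with von Mises errors.

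## 1 Introduction

In a Peaks-Over-Threshold analysis the excesses over a high threshold are modelled by the Generalized Pareto Distribution (GPD), whose tail parameter $\xi$ governs all extrapolation. The excesses are usually few, while their scale may depend on site, season and many other covariates. This paper determines how many covariates can be accommodated when $\xi$ is to be estimated without bias, and what they cost.

The simplest of the estimators have the form

$$
\hat\xi_c=\sum_{i=1}^n\log\left|\frac{c\cdot Y}{c\cdot Y-c_iY_i}\right|, \tag{1}
$$

where $Y$ is the vector of excesses and $c$ is any non-zero vector orthogonal to the columns of the design matrix. For two excesses with a common scale, $c=(1,-1)$ gives $\log\{(Y_1-Y_2)^2/(Y_1Y_2)\}$, the three-point 'elemental' of McRobie (2013).

The model is that $Y_1,\dots,Y_n$ are independent, with tail functions

$$
G_i(y)=\left(1+\frac{\xi y}{\sigma_i}\right)_+^{-1/\xi},\qquad \sigma_i=z_i^{\mathsf T}\beta>0, \tag{2}
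$$

read as exponential when $\xi=0$. The $z_i\in\mathbb R^p$ are known and span $\mathbb R^p$. Equivalently, $\sigma$ is a positive vector in a known $p$-dimensional subspace $V\subset\mathbb R^n$. Nothing is assumed about $V$ except that it contains such a vector. Write $\nu=n-p$. An estimator is called *unbiased* if it is integrable with mean $\xi$ for every real $\xi$ and every positive $\sigma\in V$.

Linear scales are the natural choice here, because they are preserved when the threshold is raised (Eastoe and Tawn, 2009). If GPD observations have location vector $\mu$ and scale vector $\tau$, their excesses over thresholds $u\ge\mu$ have scales $\tau+\xi(u-\mu)$. Thus (2) holds, given the set of exceedances, whenever $\mu$, $\tau$ and $u$ are linear in the covariates.

The main finding is that $\xi$ behaves like the error variance of a Gaussian linear model. It has an unbiased estimator exactly when $\nu\ge1$ (Theorem 1). With $\xi$ bounded and the scales within a bounded factor of given working values, the best worst-case variance of an unbiased estimator is of order $1/\nu$, for every design with $\nu$ large enough (Theorem 2). Under the same restriction on the scales, the covariates cost nothing asymptotically precisely when $p/n\to0$ (Theorem 3). Theorem 4 treats tails that are only approximately GPD.

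## 2 Other estimators

The standard approach to GPD regression is maximum likelihood (Davison and Smith, 1990). With many scale parameters it meets the problem of Neyman and Scott (1948). Suppose that $\xi=0$ and that there are $p$ groups of size $g$, each with its own scale. The profile score for $\xi$ is $\sum_i(\rho_i^2/2-\rho_i)$, where $\rho_i$ is $Y_i$ divided by its group mean. Its expectation is $-pg/(g+1)$, which exceeds the usual fluctuations of a score once $p\gg\sqrt n$.

Estimators built on extreme regression quantiles were developed for fixed $p$ by Chernozhukov (2005) and Wang, Li and He (2012). Tang, Wang and Li (2024) allow $p$ to grow, assuming sparse coefficients and $\xi>0$. They obtain a rate slower than the inverse square root of the number of exceedances. Unlike the present paper, they also estimate the thresholds. Chen and Zhou (2026) treat high dimensions in a different model, where the covariates multiply the exceedance probability.

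For an identically distributed sample, McRobie (2013) found the combinations of log-spacings that are unbiased for all $\xi$. Oorschot, Segers and Zhou (2023) proved asymptotic normality for U-statistics based on the three-point combination, including in the domain of attraction case.

The tools used below are borrowed. Identity (4) is an integration by parts in the manner of Stein (1981), and a Stein identity for the GPD has been used for testing by Kandpal and Gupta (2025). The variance inequality combines the isometry of Ritov and Wellner (1988) and Efron and Johnstone (1990) with an argument familiar from the Gaussian case (Stein, 1981; Bellec and Zhang, 2021). The lower bound is of the type introduced by Bhattacharyya (1946).

## 3 Elemental estimators for regression

Let $m_i=G_i/f_i$ be the reciprocal hazard of $Y_i$, where $f_i$ is its density. In model (2),

$$m_i(y)=\sigma_i+\xi y .$$

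Write $y^{i,t}$ for the vector $y$ with its $i$th entry replaced by $t$. For a vector field $h=(h_1,\dots,h_n)$, define

$$
\hat\xi[h]=\sum_{i=1}^n\int_0^{Y_i}h_i(Y^{i,t})\,dt . \tag{3}
$$

If the same expression with $|h_i|$ in place of $h_i$ has finite mean, Fubini's theorem gives

$$
E\,\hat\xi[h]=E\sum_{i=1}^n m_i(Y_i)\,h_i(Y). \tag{4}
$$

Suppose now that, almost everywhere,

$$
h(y)\perp V,\qquad h(y)\cdot y=1 . \tag{5}
$$

Then the sum on the right of (4) is $h\cdot\sigma+\xi\,h\cdot Y=\xi$. The unknown scales disappear, however many there are.

One source of such fields is $h=\nabla\log S$, where $S$ is a measure of spread satisfying $S(ay+v)=aS(y)$ for $a>0$ and $v\in V$. Formula (3) then becomes

$$\sum_i\log\{S(Y)/S(Y^{i,0})\}.$$

This explains McRobie's elementals. Let $X_1>X_2>\cdots$ be order statistics, let $Y$ consist of the $J-1$ excesses over $X_J$, and let $S$ be the $I$th largest excess minus the smallest. The sum is then

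$$
(J-1)\log(X_I-X_{J-1})-(J-I-1)\log(X_I-X_J)-I\log(X_{I+1}-X_J),
$$

which is his $\hat\xi_{IJ}$. The choice $S=|c\cdot y|$ gives (1).

**Theorem 1.** *In model (2), if $p<n$ then $\hat\xi_c$ is unbiased for every non-zero $c\perp V$. If $p=n$, no unbiased estimator exists.*

The proof is in Appendix 1.

## 4 Weighted combinations

A single contrast uses one residual degree of freedom. To use them all, the contrast is allowed to depend on the data, which (5) permits.

Choose positive *working scales* $s_1,\dots,s_n$, for example a common constant, and put $w_i(t)=s_i+t$. Let $\hat v\in V$ attain

$$
D(y)=\min_{v\in V}\sum_{i=1}^n\frac{(y_i-v_i)^2}{w_i(y_i)^2},
\qquad\text{and set}\qquad
h_i(y)=\frac{y_i-\hat v_i}{w_i(y_i)^2\,D(y)} . \tag{6}
$$

The normal equations give (5). The resulting estimator $\hat\xi[h]$ is denoted by $\hat\xi$.

To evaluate it, omit observation $i$ and let $N_i=\sum_{j\ne i}z_jz_j^{\mathsf T}/w_j(Y_j)^2$. If $N_i$ is singular, that observation is always fitted exactly and $h_i=0$. Otherwise let $D_i$ be the weighted residual sum of squares of the reduced fit, let $a_i$ be its prediction at $z_i$, and let $q_i=z_i^{\mathsf T}N_i^{-1}z_i$. Restoring the observation with value $t$ gives

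$$
D=D_i+\frac{(t-a_i)^2}{w_i(t)^2+q_i},\qquad
\frac{t-\hat v_i}{w_i(t)^2}=\frac{t-a_i}{w_i(t)^2+q_i}.
$$

Hence, summing over the $i$ with $N_i$ non-singular,

$$
\hat\xi=\sum_i\int_0^{Y_i}\frac{(t-a_i)\,dt}{(t-a_i)^2+D_i\{w_i(t)^2+q_i\}} . \tag{7}
$$

Each integrand is a linear function divided by a quadratic, so each term is a logarithm plus arctangents. All the $a_i$, $q_i$ and $D_i$ come from one weighted regression, and there is no iteration.

The estimator is unchanged if $Y$ and $s$ are multiplied by a common factor. Thresholds and working scales may be computed from independent data, in which case the results below hold conditionally on those data.

## 5 Degrees of freedom

For $L\ge0$ and $R\ge1$, let

$$
\Theta(L,R)=\{(\sigma,\xi):\ \sigma\in V,\ |\xi|\le L,\ R^{-1}\le\sigma_i/s_i\le R\text{ for all }i\}.
$$

The estimator (7) does not depend on $L$ or $R$.

**Theorem 2.** *In model (2), the following hold for every design.*

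*(a) If $\nu\ge2$, then $\hat\xi$ is unbiased, whatever the working scales.*

*(b) If $\nu\ge24(L+1)$, then $\operatorname{Var}\hat\xi\le C/\nu$ throughout $\Theta(L,R)$, where $C$ depends only on $L$ and $R$.*

*(c) If $\nu\ge1$, every unbiased estimator has variance at least $1/\nu$ at $\xi=0$, for every positive $\sigma\in V$.*

The three parts are proved in Appendices 1, 2 and 3 respectively. When $\Theta(L,R)$ is non-empty and $\nu\ge24(L+1)$, they combine to give

$$
\frac1{n-p}\ \le\ \inf_{T\text{ unbiased}}\ \sup_{\Theta(L,R)}\operatorname{Var}T\ \le\ \frac{C(L,R)}{n-p}.
$$

In particular, on this parameter set $\xi$ is estimable at rate $n^{-1/2}$ even when $p=0.99n$. It is consistently estimable whenever $n-p\to\infty$. No sparsity is needed, and the design may be arbitrarily ill-conditioned or contain points of high leverage.

The loss in (c) is invisible to the Fisher information, which at $\xi=0$ gives the bound $1/n$ for every $p$. It is a second-order effect.

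## 6 Efficiency and optimality

Put

$$\Phi(\xi)=\max\{(1+\xi)^2,\ \xi^2\}.$$

For $\xi>-1/2$, $\Phi(\xi)/n$ is the asymptotic variance of maximum likelihood with a single common scale (Smith, 1987). For $\xi\le-1/2$, it is the least variance of an unbiased estimator when all the upper endpoints $y_i^*$ are known, since the variables $-\log(1-Y_i/y_i^*)$ are then exponential with mean $|\xi|$.

**Theorem 3.** *Consider any sequence of designs and working scales in model (2), with $p<n$ and $n\to\infty$. If $p/n\to0$, there are unbiased estimators $\xi_n^*$ such that*

$$
n\operatorname{Var}\xi_n^*\to\Phi(\xi),\qquad \sqrt n\,(\xi_n^*-\xi)\Rightarrow N(0,\Phi(\xi)),
$$

*for every real $\xi$ and every sequence of $\sigma\in V$ whose ratios $\sigma_i/s_i$ stay bounded away from $0$ and $\infty$.*

*Conversely, if unbiased estimators $T_n$ satisfy $n\operatorname{Var}T_n\to\Phi(0)=1$ at $\xi=0$ along some sequence of scale vectors, then $p/n\to0$.*

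The converse follows at once from Theorem 2(c). The estimators are constructed in Appendix 4, by using (7) with weights learned from a small subsample. That construction proves existence and is not intended as a fast algorithm.

### 6.1 Consistency outside the GPD family

The proof of Theorem 2(b) needs the reciprocal hazards to be only approximately linear.

**Theorem 4.** *Let the $Y_i$ be independent and absolutely continuous, with supports starting at $0$. Suppose each $m_i$ is positive and Lipschitz below the upper endpoint. Suppose also that, for some $|\xi|\le L$, $v\in V$ and $0\le\eta\le1/8$,*

$$
R^{-1}\le m_i(0)/s_i\le R,\qquad |m_i(0)-v_i|\le\eta s_i,\qquad |m_i'-\xi|\le\eta\ \text{ a.e.}
$$

*If $\nu\ge24(L+1)$, then*

$$
E(\hat\xi-\xi)^2\le C(L,R)\,\frac{1+n\eta^2}{n-p}.
$$

This applies to location-scale regression. Let $X_i=\mu_i+\tau_i\varepsilon_i$ for $i\le N$, with $\tau_i>0$ and independent errors having a common tail function $G$. Assume the von Mises condition that the reciprocal hazard $m$ of the errors satisfies $m'(x)\to\xi$ at the upper endpoint. Put

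$$\eta(q)=\sup\{|m'(x)-\xi|:G(x)\le q\}.$$

**Corollary.** *Let $\mu$, $\tau$ and the non-random thresholds $u$ lie in a known $p$-dimensional subspace of $\mathbb R^N$. Suppose that $q/R\le\Pr(X_i>u_i)\le q$ for all $i$, and that each $s_i$ is within a factor $R$ of the reciprocal hazard of $X_i$ at $u_i$. For $q$ sufficiently small, and conditionally on any set of $n\ge\max\{2p,\,48(|\xi|+1)\}$ exceedances,*

$$
E(\hat\xi-\xi)^2\le C(\xi,R)\left\{\frac1n+\eta(q)^2\right\}.
$$

Both results are proved in Appendix 2. The last bound is the usual balance of variance and bias for identically distributed data. If $\eta(q)=O(q^\alpha)$, $q\asymp N^{-1/(2\alpha+1)}$ and $n\asymp Nq$, the error is of order $N^{-\alpha/(2\alpha+1)}$, the familiar rate of Hall and Welsh (1984) and Drees (1998). Here it is retained with one covariate for every two exceedances, and for either sign of $\xi$.

## 7 Summary

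When the GPD scales follow a linear model, the tail parameter has an unbiased estimator as soon as there is one residual degree of freedom. For bounded $\xi$, scales comparable to the working values and $n-p$ large enough, a closed-form estimator attains the optimal worst-case order of variance, $1/(n-p)$, for every design. For such scales, full efficiency is compatible with exact unbiasedness if and only if $p/n\to0$.

The comparability of the scales is used in the upper bounds on the variance but not for unbiasedness, and whether it can be removed is left open. The constant $C$ has not been optimised, no limit law is given when $p$ is proportional to $n$, and the thresholds have been taken as given.

## References

Bellec, P. C., Zhang, C.-H., 2021. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. 49, 1864–1903.

Bhattacharyya, A., 1946. On some analogues of the amount of information and their use in statistical estimation. Sankhyā 8, 1–14.

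Chen, L., Zhou, C., 2026. Generalized linear models for extremes: estimation and inference in high dimensions. arXiv:2608.16137.

Chernozhukov, V., 2005. Extremal quantile regression. Ann. Statist. 33, 806–839.

Davison, A. C., Smith, R. L., 1990. Models for exceedances over high thresholds. J. R. Statist. Soc. B 52, 393–442.

Drees, H., 1998. Optimal rates of convergence for estimates of the extreme value index. Ann. Statist. 26, 434–448.

Eastoe, E. F., Tawn, J. A., 2009. Modelling non-stationary extremes with application to surface level ozone. J. R. Statist. Soc. C 58, 25–45.

Efron, B., Johnstone, I. M., 1990. Fisher's information in terms of the hazard rate. Ann. Statist. 18, 38–62.

Hall, P., Welsh, A. H., 1984. Best attainable rates of convergence for estimates of parameters of regular variation. Ann. Statist. 12, 1079–1084.

Hoeffding, W., 1963. Probability inequalities for sums of bounded random variables. J. Amer. Statist. Assoc. 58, 13–30.

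Kandpal, G., Gupta, N., 2025. Characterization based goodness-of-fit for Generalized Pareto Distribution: a blend of Stein's identity and dynamic survival extropy. arXiv:2506.01473.

McRobie, A., 2013. Elemental unbiased estimators for the Generalized Pareto tail. arXiv:1304.3918.

Neyman, J., Scott, E. L., 1948. Consistent estimates based on partially consistent observations. Econometrica 16, 1–32.

Oorschot, J., Segers, J., Zhou, C., 2023. Tail inference using extreme U-statistics. Electron. J. Statist. 17, 1113–1159.

Ritov, Y., Wellner, J. A., 1988. Censoring, martingales, and the Cox model. Contemp. Math. 80, 191–219.

Rudelson, M., Vershynin, R., 2015. Small ball probabilities for linear images of high-dimensional distributions. Int. Math. Res. Not. 2015, 9594–9617.

Smith, R. L., 1987. Estimating tails of probability distributions. Ann. Statist. 15, 1174–1207.

Stein, C., 1981. Estimation of the mean of a multivariate normal distribution. Ann. Statist. 9, 1135–1151.

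Tang, Y., Wang, H. J., Li, D., 2024. High-dimensional extreme quantile regression. arXiv:2411.13822.

Wang, H. J., Li, D., He, X., 2012. Estimation of high conditional quantiles for heavy-tailed distributions. J. Amer. Statist. Assoc. 107, 1453–1464.

## Appendix 1: Proof that the estimators are unbiased

Dividing $Y_i$ and $z_i$ by $s_i$ leaves (7) unchanged, so in the appendices we take $s_i=1$. For use in Appendix 4 we allow more general weights. They are *of class $K$* if each $w_i$ is $K$-Lipschitz and

$$K^{-1}(1+t)\le w_i(t)\le K(1+t).$$

Formulas (6) and (7) hold for all such weights.

Two elementary facts are needed. First, since $|x|/(x^2+a^2)\le2/(|x|+a)$ for $a>0$,

$$
\int_0^y\frac{|t-b|\,dt}{(t-b)^2+a^2}\le4\log(1+y/a)\qquad\text{for all real }b. \tag{8}
$$

Second, in model (2),

$$
E\log(1+Y_i)<\infty,\qquad E\,\big|\log|b\cdot Y|\,\big|<\infty\quad\text{for every vector }b\ne0. \tag{9}
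$$

The first part is immediate from (2), and it controls the positive part of $\log|b\cdot Y|$. For the negative part, every GPD distribution function is Hölder continuous. Conditioning on all but one coordinate therefore gives $\Pr(|b\cdot Y|\le x)\le Cx^\alpha$ for some $\alpha>0$.

**Proof of Theorem 1.** Let $F_\epsilon(y)=\frac12\log\{(c\cdot y)^2+\epsilon^2\}$ and $h=\nabla F_\epsilon$. By (8) and (9), identity (4) applies. As $c\cdot\sigma=0$, it reads

$$
E\sum_i\{F_\epsilon(Y)-F_\epsilon(Y^{i,0})\}=\xi\,E\frac{(c\cdot Y)^2}{(c\cdot Y)^2+\epsilon^2}.
$$

Since $\sigma$ is positive, $c$ has at least two non-zero entries. Each $c\cdot Y^{i,0}$ is thus a non-zero linear form. For $\epsilon\le1$ we have $|F_\epsilon(y)|\le1+|\log|c\cdot y||$. Letting $\epsilon\to0$, (9) and dominated convergence give $E\hat\xi_c=\xi$.

Now let $p=n$ and suppose $T$ is unbiased. Taking $\xi=0$ shows that the Laplace transform of $T$ converges absolutely and vanishes on $(0,\infty)^n$. So $T=0$ almost everywhere, and its mean is zero at every $\xi$, a contradiction. ∎

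**Proof of Theorem 2(a), for weights of any class $K$.** Fix $i$ with $N_i$ non-singular. Since $\nu\ge2$, there is a non-zero $b\perp V$ with $b_i=0$. By Cauchy–Schwarz,

$$D_i\ge\frac{(b\cdot Y)^2}{\sum_jb_j^2w_j(Y_j)^2}.$$

Hence $D_i>0$ almost surely, and $\log^+(1/D_i)$ is integrable by (9). By (7) and (8),

$$
\int_0^{Y_i}|h_i(Y^{i,t})|\,dt\le4\log\big(1+KY_i/\sqrt{D_i}\big),
$$

which is integrable. Now apply (4) and (5). ∎

## Appendix 2: Proof of the variance bounds

Throughout this appendix the weights are of class $K$, the $Y_i$ satisfy the hypotheses of Theorem 4, and $C$ denotes constants depending only on $L$, $R$ and $K$. Arguments are dropped from $m_i(Y_i)$ and $w_i(Y_i)$. Note that $m_i\le Cw_i$.

The variables $\omega_i=-\log G_i(Y_i)$ are independent standard exponentials. Write $Y_i=U_i(\omega_i)$. Then

$$
U_i'=m_i(U_i),\qquad(\log U_i')'=m_i'(U_i)\ \text{ a.e.} \tag{10}
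$$

For $g\in L^2(e^{-\omega}d\omega)$, define

$$(Hg)(\omega)=\int_0^\omega g-g(\omega).$$

If $g$ is bounded and $F(\omega)=\int_0^\omega g$, integration by parts gives $EF=Eg$ and $EF^2=2EFg$. Consequently

$$
E\,Hg=0,\qquad\|Hg\|_2=\|g\|_2,\qquad\|F\|_2\le2\|g\|_2 . \tag{11}
$$

These relations extend to all of $L^2$ by continuity.

**Lemma 1.** *Let $h$ be any field such that, for $j\ne i$, $h_i$ is locally Lipschitz in $y_j$ for almost all values of the other coordinates. Put $g_i=m_ih_i(Y)$. Then*

$$
E\Big(\hat\xi[h]-\sum_ig_i\Big)^2\le E\sum_ig_i^2+4E\sum_{i\ne j}(m_im_j\,\partial_jh_i)^2,
$$

*whenever the right side is finite.*

*Proof.* Let $H_i$ be $H$ acting on $\omega_i$. By (10),

$$\hat\xi[h]-\sum_i g_i=\sum_i\Delta_i,\qquad\Delta_i=H_ig_i .$$

Let $Q_j$ be the operation of subtracting the mean over $\omega_j$. The $Q_j$ are commuting orthogonal projections, and $Q_i\Delta_i=\Delta_i$ by (11). For $i\ne j$, therefore,

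$$
E\Delta_i\Delta_j=E(Q_j\Delta_i)(Q_i\Delta_j)\le\tfrac12\|Q_j\Delta_i\|_2^2+\tfrac12\|Q_i\Delta_j\|_2^2 .
$$

Since $Q_j$ commutes with $H_i$, (11) gives

$$\|Q_j\Delta_i\|_2=\|Q_jg_i\|_2\le2\|\partial g_i/\partial\omega_j\|_2 .$$

Finally $\partial g_i/\partial\omega_j=m_im_j\partial_jh_i$ and $\|\Delta_i\|_2=\|g_i\|_2$. Summing over $i$ and $j$ gives the result. ∎

Now let $h$ be the field (6). Let $W=\operatorname{diag}(w_i)$, let $P$ be the orthogonal projection onto $WV^\perp$, and let $r=PW^{-1}Y$. Then

$$r_i=(Y_i-\hat v_i)/w_i,\qquad D=|r|^2,\qquad h_i=r_i/(w_iD).$$

Let $A$ be a $\nu\times n$ matrix whose rows are an orthonormal basis of $V^\perp$, and put $\Sigma(x)=A\operatorname{diag}(x_i^2)A^{\mathsf T}$. Thus $D=(AY)^{\mathsf T}\Sigma(w)^{-1}AY$.

As $\nu\ge2$, almost every line parallel to a coordinate axis misses $V$. So $h$ has the regularity required in Lemma 1.

**Lemma 2.** *Almost everywhere, $\mathcal J=\sum_{i\ne j}(w_iw_j\partial_jh_i)^2$ satisfies*

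$$
\mathcal J\le\frac C{D^2}\Big\{\sum_jP_{jj}(1-P_{jj})(1+r_j^2)+1+\max_jr_j^2\Big\}\le C\,\frac{\nu+D}{D^2}. \tag{12}
$$

*Proof.* Let $B=A^{\mathsf T}\Sigma(w)^{-1}A=W^{-1}PW^{-1}$, so that $D=y^{\mathsf T}By$ and $h=By/D$. Differentiating the inverse gives $\partial_jB_{ik}=-2w_jw_j'B_{ij}B_{jk}$. Since $w_j(By)_j=r_j$,

$$
\partial_j(By)_i=B_{ij}(1-2w_j'r_j),\qquad\partial_jD=2r_j(1-w_j'r_j)/w_j .
$$

Hence

$$
w_iw_j\,\partial_jh_i=\frac{P_{ij}(1-2w_j'r_j)}D-\frac{2r_ir_j(1-w_j'r_j)}{D^2}.
$$

Square and sum, using $|w_j'|\le K$, $\sum_{i\ne j}P_{ij}^2=P_{jj}(1-P_{jj})$, $\operatorname{tr}P=\nu$ and $\sum r_i^2=D$. ∎

It remains to show that $D$ is rarely much smaller than $\nu$. The difficulty is that the weights depend on the data.

**Lemma 3.** *If $\nu\ge24(L+1)$, then $\Pr(D\le t\nu)\le Ct^3$ for all $t>0$. In particular, $E(\nu/D)^{5/2}\le C$.*

*Proof.* We use Theorem 1.1 of Rudelson and Vershynin (2015). It states that if a random vector has independent coordinates with densities at most $\kappa$, then its orthogonal projection onto any $d$-dimensional subspace has density at most $(C_0\kappa)^d$, where $C_0$ is an absolute constant.

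Condition on the integer parts $k_i=\lfloor\omega_i\rfloor$, and put

$$
\delta_i=U_i'(k_i),\qquad\lambda_i=K\{1+U_i(k_i+1)\}\ge w_i .
$$

By (10), $|(\log U_i')'|\le L+1$. So the $Y_i/\delta_i$ are conditionally independent, with densities at most $2e^{L+1}$. The matrix $\Sigma(\delta)^{-1/2}A\operatorname{diag}(\delta_i)$ has orthonormal rows. The conditional density of $AY$ is therefore at most $C^\nu\det\Sigma(\delta)^{-1/2}$.

Since $\Sigma(w)\preceq\Sigma(\lambda)$, the event $D\le t\nu$ places $AY$ in the ellipsoid $\{x:x^{\mathsf T}\Sigma(\lambda)^{-1}x\le t\nu\}$. Its volume is at most $(2\pi et)^{\nu/2}\det\Sigma(\lambda)^{1/2}$. Thus

$$
\Pr(D\le t\nu\mid k)\le(Ct)^{\nu/2}\rho^{1/2},\qquad\rho=\frac{\det\Sigma(\lambda)}{\det\Sigma(\delta)} . \tag{13}
$$

Put $b=1/\{4(L+1)\}$. We claim that $E\rho^{b/2}\le C^\nu$.

If $\xi\ge1/4$, then $m_i(y)\ge R^{-1}+y/8$. Hence $\lambda_i\le CU_i'(k_i+1)\le C\delta_i$, and $\rho\le C^\nu$ always.

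If $\xi<1/4$, then $m_i'\le3/8$, and (10) gives

$$\lambda_i\le Ce^{3k_i/8},\qquad\delta_i\ge R^{-1}e^{-(L+1)k_i}.$$

Therefore $E\lambda_i^2\le C$ and $E\delta_i^{-2b}\le C$. By the Cauchy–Binet formula,

$$
\det\Sigma(x)=\sum_{|\mathcal S|=\nu}\pi_{\mathcal S}\prod_{i\in\mathcal S}x_i^2 ,
$$

where the squared minors $\pi_{\mathcal S}$ of $A$ sum to one. Independence gives $E\det\Sigma(\lambda)\le C^\nu$. Convexity of $x\mapsto x^{-b}$ gives

$$
E\det\Sigma(\delta)^{-b}\le\sum_{\mathcal S}\pi_{\mathcal S}\prod_{i\in\mathcal S}E\delta_i^{-2b}\le C^\nu .
$$

The claim follows from the Cauchy–Schwarz and Jensen inequalities.

A probability is at most its own $b$th power. So (13) and the claim give $\Pr(D\le t\nu)\le(Ct)^{b\nu/2}$. Since $b\nu/2\ge3$, the lemma follows. ∎

**Proof of Theorems 4 and 2(b).** Take $w_i(t)=1+t$. Since $m_i\le Cw_i$, we have $\sum g_i^2\le C/D$. Lemmas 1 to 3 give

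$$
E\Big(\hat\xi-\sum_ig_i\Big)^2\le C\,E\Big(\frac1D+\frac\nu{D^2}\Big)\le\frac C\nu .
$$

The hypotheses imply $|m_i(y)-v_i-\xi y|\le\eta(1+y)$. By (5),

$$
\Big|\sum_ig_i-\xi\Big|=\Big|\sum_ih_i\,(m_i-v_i-\xi Y_i)\Big|\le\eta\,\frac{\sum_i|r_i|}D\le\eta\sqrt{\frac nD}.
$$

By Lemma 3, the mean square of this term is at most $Cn\eta^2/\nu$. This proves Theorem 4. Theorem 2(b) is the case $\eta=0$, $v=\sigma$. ∎

**Proof of the Corollary.** Here the original units are restored. Let $G(x_0)=q$ and $x_i=(u_i-\mu_i)/\tau_i\ge x_0$. Given the set of exceedances, the excesses are independent, with $m_i(y)=\tau_im(x_i+y/\tau_i)$. Thus $|m_i'-\xi|\le\eta(q)$.

The vector with entries

$$
v_i=\tau_i\{m(x_0)+\xi(x_i-x_0)\}=\{m(x_0)-\xi x_0\}\tau_i+\xi(u_i-\mu_i)
$$

lies in the known subspace, and $|m_i(0)-v_i|\le\eta(q)\tau_i(x_i-x_0)$.

The cumulative hazard increases by at most $\log R$ between $x_0$ and $x_i$. For $q$ small, (10) therefore gives $x_i-x_0\le R^{|\xi|+1}(\log R)\,m(x_i)$. Hence $|m_i(0)-v_i|\le C\eta(q)s_i$.

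Apply Theorem 4 with $L=|\xi|$ and $\eta=C\eta(q)$, where $V$ is the restriction of the subspace to the exceedances. Then $\nu\ge n/2$, and the result follows. ∎

## Appendix 3: Proof of the lower bound

We prove Theorem 2(c). Rescale the coordinates so that the given $\sigma$ is the vector $\mathbf 1$ of ones, which then lies in $V$. All expectations below are at $\xi=0$, $\sigma=\mathbf 1$, so the $Y_i$ are standard exponentials. Let $T$ be unbiased. We may assume $ET^2<\infty$.

The Laguerre polynomials $\mathcal L_0=1$, $\mathcal L_1=1-y$, $\mathcal L_2=1-2y+y^2/2,\dots$ are orthonormal for this law. Define a vector $b$ and a symmetric matrix $\Gamma$ by

$$
b_i=E\,T\mathcal L_1(Y_i),\qquad\Gamma_{ii}=E\,T\mathcal L_2(Y_i),\qquad\Gamma_{ij}=\tfrac12E\,T\mathcal L_1(Y_i)\mathcal L_1(Y_j)\quad(i\ne j).
$$

By Bessel's inequality, the Frobenius norm of $\Gamma$ satisfies $\|\Gamma\|_F^2\le\operatorname{Var}T$.

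*Varying the scales.* For $v\in V$ and $t$ small, the likelihood ratio of the exponential model with scales $\mathbf 1-tv$ is

$$
\prod_i\frac1{1-tv_i}\exp\Big(-\frac{tv_iY_i}{1-tv_i}\Big)=\prod_i\sum_{k\ge0}(tv_i)^k\mathcal L_k(Y_i),
$$

with convergence in $L^2$. The mean of $T$ is zero under each of these models. The coefficients of $t$ and $t^2$ therefore give

$$
v\cdot b=0,\qquad v^{\mathsf T}\Gamma v=0\qquad\text{for all }v\in V. \tag{14}
$$

*Varying the tail parameter.* At $\xi=-\gamma$ with $0<\gamma<1/2$, the likelihood ratio for one observation is

$$\Lambda_\gamma(y)=(1-\gamma y)_+^{1/\gamma-1}e^y .$$

On its support $\log\Lambda_\gamma\le\gamma y\le1$, so $0\le\Lambda_\gamma\le e$. Taylor expansion for $\gamma y\le1/2$, and this bound elsewhere, give $|\Lambda_\gamma-1|\le C\gamma(y+y^2)$. Pointwise,

$$(1-\Lambda_\gamma)/\gamma\to y^2/2-y=\mathcal L_2-\mathcal L_1\qquad\text{as }\gamma\to0 .$$

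Unbiasedness says that $E\,T\{1-\prod_i\Lambda_\gamma(Y_i)\}/\gamma=1$. By dominated convergence, and then by (14) with $v=\mathbf 1$,

$$
1=\operatorname{tr}\Gamma-\mathbf 1\cdot b=\operatorname{tr}\Gamma .
$$

Let $\Pi$ be the orthogonal projection onto $V^\perp$. By (14), directions in $V$ contribute nothing to the trace of $\Gamma$. Hence

$$
1=\operatorname{tr}(\Pi\Gamma)\le\|\Pi\|_F\|\Gamma\|_F\le\sqrt{\nu\operatorname{Var}T}. \qquad∎
$$

## Appendix 4: Proof of efficiency

Fix an integer $M\ge1$. In Steps 1 and 2 the constants depend only on $M$, and the true parameter is allowed to vary with $n$ within $\Theta(M,M)$. The limits obtained are therefore uniform on that set.

For $\vartheta=(a,\zeta)$ in $\mathcal K=[1/M,M]\times[-M,M]$, define

$$
w_\vartheta(y)=\max\{a+\zeta y,\ (a+y)/M\}.
$$

These weights are of class $M^2$, and $|w_\vartheta(y)-w_{\vartheta'}(y)|\le C|\vartheta-\vartheta'|(1+y)$.

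Let $Y_0$ be GPD with scale $1$ and tail parameter $\xi$, viewed as a function of its exponential variable $\omega$. Put $m=1+\xi Y_0$ and $w=w_{(1,\xi)}(Y_0)$, and define

$$
I_M=\min_\kappa E\frac{(Y_0-\kappa)^2}{w^2},\qquad\chi_M=\frac{m\,(Y_0-\kappa_M)}{I_M\,w^2},\qquad\phi_M=H\chi_M,
$$

where $\kappa_M$ is the minimiser. Thus $E(Y_0-\kappa_M)/w^2=0$. By continuity, $\kappa_M$ and $1/I_M$ are bounded for $|\xi|\le M$.

**Step 1: nearly correct weights.** Let $\vartheta_i=(\sigma_i,\xi)$. Use (7) with weights $w_{\tilde\vartheta_i}$, for non-random $\tilde\vartheta_i\in\mathcal K$. Put

$$
d_n=\frac1n\sum_i|\tilde\vartheta_i-\vartheta_i|,\qquad
\mathcal R_n=nE\Big(\hat\xi-\xi-\frac1n\sum_i\phi_M(\omega_i)\Big)^2 .
$$

We show that if $p/n\to0$, then $\mathcal R_n\le C$ for large $n$, and that $\mathcal R_n\to0$ if also $d_n\to0$.

Write $w_i^0=w_{\vartheta_i}(Y_i)$, and set

$$
\psi_i=\frac{Y_i-\kappa_M\sigma_i}{w_i},\qquad\psi_i^0=\frac{Y_i-\kappa_M\sigma_i}{w_i^0}.
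$$

Both are bounded. The $\psi_i^0$ are independent and identically distributed with second moment $I_M$, and $E\psi_i^0/w_i^0=0$. Replacing $w_i$ by $w_i^0$ changes each of $\psi_i$, $\psi_i/w_i$ and $m_i/w_i$ by at most $C|\tilde\vartheta_i-\vartheta_i|$. Since $\sigma\in V$, we have $r=P\psi$.

Apply Lemma 1 to the field $h_i-\psi_i^0/(nI_Mw_i^0)$. The subtracted term depends only on $y_i$, and $\sum_i m_ih_i=\xi$. Hence

$$
\mathcal R_n\le E\Big[\frac1n\sum_i\Big(\frac{m_ir_i}{w_i}\,\frac nD-\frac{m_i\psi_i^0}{w_i^0I_M}\Big)^2+Cn\mathcal J\Big]. \tag{15}
$$

In (12), use $\sum_j(1-P_{jj})=p$ and $r_j^2\le C+2(r_j-\psi_j)^2$. This gives

$$
n\mathcal J\le\frac{Cn}{D^2}\big(p+|r-\psi|^2\big). \tag{16}
$$

As $|r-\psi|^2\le|\psi|^2\le Cn$, the bracket in (15) is at most $C(1+n^2/D^2)$. By Lemma 3 it is uniformly integrable, and $\mathcal R_n\le C$.

Now let $d_n\to0$. It suffices to prove that

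$$
|r-\psi|^2/n\to0\quad\text{in probability}. \tag{17}
$$

Indeed, (17) gives $|r-\psi^0|^2/n\to0$ and $D/n-I_M\to0$ in probability. With (16), the bracket in (15) then tends to zero in probability.

The vector $\psi-r$ is the projection of $\psi$ onto $W^{-1}V$. Therefore

$$
\frac{|r-\psi|}{\sqrt n}=\sup\Big\{\frac1n\sum_i\frac{\psi_iv_i}{w_i}:\ v\in V,\ \sum_i\frac{v_i^2}{w_i^2}\le n\Big\}.
$$

Fix an integer $k$. For $v$ in this set, clip each $v_i$ to $[-k^2,k^2]$ and round down to a multiple of $1/k$, obtaining $\bar v_i$. At most $n/k^2+\#\{i:w_i>k\}$ entries are clipped. By Cauchy–Schwarz, replacing $v$ by $\bar v$ changes the average by at most

$$C\big(k^{-2}+\#\{i:w_i>k\}/n\big)^{1/2}+C/k .$$

This is small in probability for large $k$, uniformly in $n$, because the $w_i$ are uniformly tight. Replacing $\psi_i/w_i$ by $\psi_i^0/w_i^0$ costs a further $Ck^2d_n\to0$.

The vector $\bar v$ is determined by which of $n_1=(2k^3+1)n$ fixed half-spaces of $V$ contain $v$. By the classical bound for arrangements of half-spaces in dimension $p$, there are at most $(en_1/p)^p=e^{o(n)}$ possibilities. The variables $\psi_i^0/w_i^0$ are independent, bounded and centred. Hoeffding's inequality and a union bound give

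$$\max_{\bar v}\Big|\frac1n\sum_i\bar v_i\psi_i^0/w_i^0\Big|\to0\quad\text{in probability}.$$

Letting $k\to\infty$ proves (17).

**Step 2: learning the weights.** The set $\Theta(M,M)$ is bounded in a normed space of dimension $p+1$. It therefore has a $(p/n)$-net $\mathcal N$ in the maximum norm with at most $(Cn/p)^{p+1}$ points. Put $n_0=\lceil\sqrt{np}\,\rceil$, so that $n_0/n\to0$ and $\log|\mathcal N|=o(n_0)$.

Let $G_\vartheta$ be the GPD tail function with parameter $\vartheta$, and define the loss

$$
\ell(y,\vartheta)=\int_0^\infty\{\mathbf 1(y>x)-G_\vartheta(x)\}^2e^{-x}\,dx\in[0,1].
$$

Up to a term not involving $\vartheta$, $E\ell(Y_i,\vartheta)$ equals $d(\vartheta_i,\vartheta)$, where

$$d(\vartheta',\vartheta)=\int_0^\infty(G_{\vartheta'}-G_\vartheta)^2e^{-x}\,dx .$$

The function $d$ is continuous on the compact set $\mathcal K^2$ and vanishes only on the diagonal.

Choose a uniformly random set $\mathcal P$ of $n_0$ indices. Select $(\tilde\sigma,\tilde\xi)\in\mathcal N$ to minimise $\sum_{i\in\mathcal P}\ell(Y_i,\tilde\vartheta_i)$, where $\tilde\vartheta_i=(\tilde\sigma_i,\tilde\xi)$. Ties are broken by a fixed ordering.

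Apply the inequality of Hoeffding (1963) twice, first for sampling without replacement given $Y$ and then for the independent $Y_i$. With a union bound, it shows that the average loss over $\mathcal P$ is uniformly close over $\mathcal N$, in probability, to the expected average loss over all $n$ indices. Comparison with the net point nearest the truth gives $n^{-1}\sum_id(\vartheta_i,\tilde\vartheta_i)\to0$ in probability. For each $\epsilon>0$, compactness gives $|\vartheta'-\vartheta|\le\epsilon+C_\epsilon d(\vartheta',\vartheta)$. Hence $d_n\to0$ in probability.

Now apply (7) to the observations outside $\mathcal P$, with the selected weights and with $V$ restricted to those coordinates. Let $\xi_n^{(M)}$ be the average of the result over all choices of $\mathcal P$. If $\Theta(M,M)$ is empty or $n-n_0-p<2$, use (1) instead.

Given $\mathcal P$ and the observations in it, the weights are fixed, and they have only finitely many possible values. By Appendix 1, $\xi_n^{(M)}$ is unbiased for all parameter values, including those outside $\Theta(M,M)$.

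Step 1 applies conditionally, and the conditional remainder is bounded and tends to zero in probability. The average over $\mathcal P$ of $(n-n_0)^{-1}\sum_{i\notin\mathcal P}\phi_M(\omega_i)$ is $n^{-1}\sum_i\phi_M(\omega_i)$. Jensen's inequality therefore gives

$$
\sup_{\Theta(M,M)}\ nE\Big(\xi_n^{(M)}-\xi-\frac1n\sum_i\phi_M(\omega_i)\Big)^2\to0 . \tag{18}
$$

**Step 3: letting $M$ grow.** Choose $M_n\to\infty$ slowly enough that (18) still holds with $M=M_n$, and put $\xi_n^*=\xi_n^{(M_n)}$. This choice does not involve the true parameter. Any parameter sequence allowed in Theorem 3 eventually lies in $\Theta(M_n,M_n)$.

Fix $\xi$. As $M\to\infty$, $w$ decreases to $m$. The continuous, coercive functions $\kappa\mapsto E(Y_0-\kappa)^2/w^2$ thus increase to

$$F(\kappa)=E(Y_0-\kappa)^2/m^2 .$$

For $\xi>-1/2$,

$$
F(\kappa)=\frac{2-2\kappa+(1+\xi)\kappa^2}{(1+\xi)(1+2\xi)},
$$

with minimum $(1+\xi)^{-2}$ at $\kappa_\infty=1/(1+\xi)$. For $\xi\le-1/2$ we have $Em^{-2}=\infty$. Then $F$ is finite only at $\kappa_\infty=-1/\xi$, where it equals $\xi^{-2}$. In both cases the minimiser is unique and the minimum is $1/\Phi(\xi)$.

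By coercivity the $\kappa_M$ are bounded. By monotonicity, any limit point $\kappa'$ satisfies $F(\kappa')\le\lim I_M\le\min F$. Hence $\kappa_M\to\kappa_\infty$ and $I_M\to1/\Phi(\xi)$.

It follows that $\chi_M$ converges pointwise to $\chi_\infty=\Phi(\xi)(Y_0-\kappa_\infty)/m$. Since $m\le w$,

$$E\chi_M^2\le1/I_M\to\Phi(\xi)=E\chi_\infty^2 ,$$

so the convergence also holds in $L^2$. By (11), $\phi_M\to\phi_\infty=H\chi_\infty$ in $L^2$, and $\phi_\infty$ has mean zero and variance $\Phi(\xi)$. Together with (18), this gives

$$
\sqrt n\,(\xi_n^*-\xi)-\frac1{\sqrt n}\sum_{i=1}^n\phi_\infty(\omega_i)\to0\quad\text{in }L^2 .
$$

The limit of the variance follows directly, and the normal limit follows from the central limit theorem. This proves Theorem 3. ∎
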